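\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Full}{\mathcal{F}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Pth}{\mathcal{P}}

\title{Eventwise Support Selection on Restricted Parlay Menus:\\
A Classification by Forbidden Submenus}
\author{Claude}
\date{Autonomous unpublished manuscript}

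\begin{document}
\maketitle

\begin{abstract}
For independent multi-outcome events with multiplicatively priced parlays, the \emph{menu} specifies which sets of events may share a ticket. Long showed that the outcomes backed by an optimal portfolio can be selected one event at a time on two menus: singles only and, for log utility, unrestricted parlays. We determine all menus with this property. For log utility, and for every CRRA utility, they are exactly the joins of matchings: the events split into pools, each pool has some disjoint designated pairs, and a ticket takes from each pool nothing, one event, or one designated pair. On any other menu, every bettor whose utility satisfies mild boundary conditions will, in some book with strict overround, buy a ticket containing an outcome that the same bettor rejects in isolation. In particular, on $m$ events every cap of $k$ legs with $1<k<m$ fails. We also show that CRRA utilities are the only ones for which selection is eventwise on all joins of matchings, and we find the exact price threshold for failure in large symmetric books under a leg cap.
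\end{abstract}

\section{Introduction}
A Kelly bettor facing one event backs the outcomes whose edge ratio exceeds $(1-P)/(1-Q)$, where $P$ and $Q$ are the total probability and total price of the outcomes backed; see Kelly \cite{Kelly}, Smoczynski and Tomkins \cite{ST}, and Long \cite{LongSingle}. Long \cite{LongSupport} proves that this rule still selects the support, whatever the utility, when single bets are placed on several independent events and cash is positive. If all parlays are available at multiplicative prices, Grant, Johnstone, and Kwon \cite{GJK} show that the log-optimal portfolio reproduces sequential Kelly betting, and Long \cite{LongParlay} shows that it holds a parlay exactly when every leg passes the one-event test. Numerical methods for many singles are developed by Whitrow \cite{Whitrow} and by Tepelyan and Lam \cite{TL}.

Selection is therefore eventwise on the smallest menu and on the largest. This note asks what happens on the menus in between, a question that does not appear to have been considered. The two known proofs use different mechanisms: a continuation factor for wealth that adds across events, and a product formula for wealth that multiplies. We show that the first extends to disjoint pairs of events, that it can be composed with the second, and that the menus so obtained are the only ones that work. The main task is necessity. We reduce it to the signs of the coefficients in a problem with fair shadow prices, exclude three menus on four events and one infinite family, and finish with a graph decomposition.

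The result shows how much of the invariance in \cite{LongSupport} depends on the menu. Among utilities satisfying the Inada conditions, selection is eventwise for all utilities only with singles, for all utilities with decreasing absolute risk aversion only on matchings, and for all CRRA utilities only on joins of matchings. Failure occurs at ordinary prices. A Kelly bettor who wins $55\%$ of the time at odds of $-110$, and who is offered singles and doubles on sufficiently many games, holds no cash, buys no singles, and buys doubles against his or her own picks.

\section{Model, menus, and regular utilities}
A \emph{book} consists of independent events $X_1,\dots,X_m$ with finitely many outcomes, probabilities $p_{\ell i}>0$, and prices $\pi_{\ell i}>0$. Every event is assumed to have strict overround:
\[
  \sum_i\pi_{\ell i}>1 .
\]
A \emph{menu} is a family $\K$ of subsets of $[m]=\{1,\dots,m\}$ that contains all singletons and is closed under taking subsets. (Remark \ref{rem:closure} removes the last requirement.) A \emph{ticket} $t$ consists of a set $T\in\K$ and an outcome $i_\ell$, called a \emph{leg}, for each $\ell\in T$. Its payoff and price are
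\[
  \one_t:=\prod_{\ell\in T}\one\{X_\ell=i_\ell\},
  \qquad
  \pi_t:=\prod_{\ell\in T}\pi_{\ell i_\ell}.
\]
The empty ticket is cash. A bettor with bankroll $w>0$ solves
\begin{equation}\label{eq:main}
  \max\;\E[U(W)]
  \quad\text{subject to}\quad
  W=\sum_t g_t\one_t>0,\quad g_t\ge0,\quad \sum_t\pi_tg_t=w .
\end{equation}
Ticket $t$ is \emph{purchased} if $g_t>0$.

\begin{definition}
An \emph{Inada utility} is a function $U:(0,\infty)\to\R$ satisfying \textup{(U1)} and \textup{(U2)} below. It is \emph{regular} if it also satisfies \textup{(U3)}.
\begin{enumerate}[label=\textup{(U\arabic*)},leftmargin=2.8em]
\item $U$ is continuously differentiable and strictly concave, with $U'>0$;
\item $U'(0+)=\infty$ and $U'(\infty)=0$;
\item $\limsup_{y\downarrow0}U'(y)/U'(2y)>1$.
\end{enumerate}
We call $U$ \emph{DARA} if $\log U'$ is convex, and \emph{CRRA} if $U'(y)=Cy^{-\gamma}$ with $C,\gamma>0$.
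\end{definition}

CRRA utilities, including $\log$, are regular and DARA. All utilities below are Inada utilities. We write
\[
  h_U(s):=(U')^{-1}(e^{-s}),
  \qquad
  \Delta_ah(s):=h(s+a)-h(s).
\]
The function $h=h_U$ is an increasing homeomorphism from $\R$ onto $(0,\infty)$. Being the inverse of $-\log U'$, it is convex exactly when $U$ is DARA.

If we allow $W\ge0$ and put $U(0):=U(0+)$, compactness gives a maximizer of \eqref{eq:main}. It is positive in every state, since otherwise mixing in a little cash would improve it by (U2). Strict concavity makes the optimal wealth unique. We use the same argument for the auxiliary problems below.

For each event there is a unique $\theta_\ell>0$ for which the \emph{shadow prices}
\begin{equation}\label{eq:q}
  q_{\ell i}:=\min\{\pi_{\ell i},\,p_{\ell i}/\theta_\ell\}
\end{equation}
sum to one. The \emph{active} outcomes are those in
\[
  A_\ell:=\{i:\ p_{\ell i}/\pi_{\ell i}>\theta_\ell\}.
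\]
Summing \eqref{eq:q} gives $\theta_\ell=(1-P_\ell)/(1-Q_\ell)$, where $P_\ell$ and $Q_\ell$ are the total probability and price of $A_\ell$. Thus $A_\ell$ is the one-event support of \cite{LongSupport}. A ticket is \emph{active} if all its legs are active.

\begin{definition}
The pair $(\K,U)$ \emph{decouples} if, for every book, every bankroll, and every optimal portfolio, the outcomes of each event $\ell$ that occur as legs of purchased tickets are exactly those in $A_\ell$.
\end{definition}

The \emph{restriction} of $\K$ to $S\subseteq[m]$ is $\{T\in\K:T\subseteq S\}$. A menu is a \emph{matching} if its maximal members are pairwise disjoint and have at most two elements. The \emph{join} of menus $\K_1,\dots,\K_d$ on disjoint sets of events, with $d\ge1$, is
\[
  \{T_1\cup\dots\cup T_d:\ T_j\in\K_j\}.
\]
On $[n]$, the \emph{full} menu $\Full_n$ contains all subsets, the \emph{hollow} menu $\Hol_n$ contains all proper subsets, and the \emph{path} $\Pth_n$ has maximal members $\{1,2\},\dots,\{n-1,n\}$. Finally, $\K^+$ is $\K$ together with one further event that is available only as a single.

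\section{Shadow stationarity and ticket coefficients}
Replacing short-sale constraints by adjusted prices is a standard device; see He and Pearson \cite{HP}. Here the candidate prices are \eqref{eq:q}. Let $L_\K$ be the linear span of the ticket payoffs, and let $\E_q$ be expectation under the product of the $q_\ell$. The \emph{shadow problem} is
\begin{equation}\label{eq:shadow}
  \max\;\E[U(W)]
  \quad\text{subject to}\quad W\in L_\K,\quad W>0,\quad \E_q[W]=w .
\end{equation}
Its unique solution is denoted by $W^\circ$. Define $z_\ell$ and $a_\ell$ by
\[
  z_\ell(i):=\frac{q_{\ell i}}{p_{\ell i}}=\frac{e^{-a_\ell(i)}}{\theta_\ell},
\]
so that $a_\ell$ is positive on $A_\ell$ and zero elsewhere. By concavity, a positive $W\in L_\K$ solves \eqref{eq:shadow} for $w=\E_q[W]$ if and only if, for some $\lambda>0$,
\begin{equation}\label{eq:foc}
  \E\bigl[U'(W)\mid X_T\bigr]=\lambda\prod_{\ell\in T}z_\ell(X_\ell)
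  \qquad(T\in\K),
\end{equation}
where $X_T=(X_\ell)_{\ell\in T}$. Since $\E[z_\ell(X_\ell)]=1$, it suffices to check maximal $T$.

Any positive probability vectors $p_\ell,q_\ell$ arise from a book. Indeed, put $\theta_\ell=\min_ip_{\ell i}/q_{\ell i}$ and $A_\ell=\{i:p_{\ell i}/q_{\ell i}>\theta_\ell\}$, and for any $\delta>0$ take
\begin{equation}\label{eq:reprice}
  \pi_{\ell i}=q_{\ell i}\quad(i\in A_\ell),
  \qquad
  \pi_{\ell i}=(1+\delta)q_{\ell i}\quad(i\notin A_\ell).
\end{equation}
We may therefore specify examples by $(p,q)$.

\begin{proposition}[Coefficient criterion]\label{prop:coef}
The shadow optimum has a unique expansion $W^\circ=\sum_t b_t\one_t$ over active tickets.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If all $b_t\ge0$, then $b$ is the unique optimal portfolio in \eqref{eq:main}, and its legs in event $\ell$ are exactly $A_\ell$.
\item If some $b_t<0$, then at the prices \eqref{eq:reprice}, for all sufficiently small $\delta>0$, every optimal portfolio purchases a ticket with an inactive leg.
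\end{enumerate}
Hence $(\K,U)$ decouples if and only if $b\ge0$ for every book and bankroll.
\end{proposition}

\begin{proof}
Let $Y_\ell$ be $X_\ell$ with all inactive outcomes merged. Because $z_\ell$ is constant on those outcomes, conditional expectation given $Y=(Y_1,\dots,Y_m)$ is the same under $p$ and under $q$. It maps a function of $X_T$ to a function of $Y_T$, so it preserves feasibility in \eqref{eq:shadow}. Jensen's inequality and uniqueness give $W^\circ=\E[W^\circ\mid Y]$, a sum of functions of $Y_T$ with $T\in\K$. Writing the indicator of the merged outcome as $1-\sum_{i\in A_\ell}\one\{X_\ell=i\}$ gives the expansion.

By strict overround, $B_\ell:=\{i:q_{\ell i}=\pi_{\ell i}\}\supseteq A_\ell$ omits at least one outcome. The constant $1$ and the indicators of the outcomes in $B_\ell$ are thus linearly independent. Taking products over events, the payoffs of tickets with all legs in the sets $B_\ell$ are linearly independent. In particular, the expansion is unique.

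(a) Active tickets have $\pi_t=\E_q[\one_t]$, so $b$ is feasible. Every feasible portfolio has $\E_q[W]\le w$, because $q\le\pi$. Hence $b$ is optimal, and every optimal portfolio $g$ has wealth $W^\circ$. The equality $\E_q[W^\circ]=w$ then forces all legs of $g$ to lie in the sets $B_\ell$, so $g=b$. If some $i\in A_\ell$ were not a leg, $W^\circ$ would be unchanged on replacing $X_\ell=i$ by an inactive outcome $j$. Equation \eqref{eq:foc} would give $z_\ell(i)=z_\ell(j)$, which is false.

(b) Let $W^+$ be the wealth of the best portfolio of active tickets. It does not depend on $\delta$. Its cash coefficient is positive, being the wealth in a state where all outcomes are inactive. Since $W^+$ is feasible in \eqref{eq:shadow} and differs from $W^\circ$, the wealth
\[
  W^\varepsilon:=(1-\varepsilon)W^++\varepsilon W^\circ,\qquad 0<\varepsilon<1,
\]
has strictly greater expected utility than $W^+$. In each term of $W^\circ$ with $b_t<0$, substitute
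\[
  -\one_t=-1+\sum_{t'\ne t}\one_{t'},
\]
where $t'$ runs over the tickets on the same set of events as $t$. Fix $\varepsilon$ so small that the cash coefficient of $W^\varepsilon$ remains positive. This writes $W^\varepsilon$ as a nonnegative portfolio of cost at most $(1+\delta)^mw$. For small $\delta$, the affordable wealth $(1+\delta)^{-m}W^\varepsilon$ is still better than $W^+$.
\end{proof}

A \emph{binary} event will have outcomes $0$ and $1$, with $1$ active. We then write $p_\ell>q_\ell$ for the two masses of outcome $1$. The number $a_\ell(1)$ is their log odds ratio, and it can be given any positive value with either $p_\ell$ or $q_\ell$ prescribed. When all events are binary, the active tickets are the monomials $\prod_{\ell\in T}X_\ell$.

\begin{proposition}[Inheritance]\label{prop:inherit}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $(\K,U)$ decouples, then so does $(\K',U)$ for every restriction $\K'$ of $\K$.
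\item If $(\K^+,U)$ decouples, then so does $(\K,V_{\varepsilon,d})$ for all $\varepsilon\in(0,1)$ and $d>0$, where
\begin{equation}\label{eq:V}
  V_{\varepsilon,d}(y):=\varepsilon U(y)+(1-\varepsilon)U(y+d).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Give the deleted events $q_\ell=p_\ell$, so that $z_\ell\equiv1$. A shadow optimum for $\K'$ then satisfies \eqref{eq:foc} for $\K$, so its coefficients are nonnegative.

(b) The function $V=V_{\varepsilon,d}$ is an Inada utility. Let $f$ be a shadow optimum for $(\K,V)$, with multiplier $\lambda=\E[V'(f)]$. Add a binary event $X_*$ with
\[
  p_*=1-\varepsilon,\qquad q_*=(1-\varepsilon)\,\E[U'(f+d)]/\lambda .
\]
Since $U'(f+d)<V'(f)$, we have $0<q_*<p_*$. Put $W=f+dX_*$. Averaging $U'(W)$ over $X_*$ gives $V'(f)$, so \eqref{eq:foc} holds for $T\in\K$. It holds for the new singleton by the choice of $q_*$. Thus $W$ is a shadow optimum for $(\K^+,U)$, and the coefficients of $f$ are nonnegative.
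\end{proof}

The next proposition applies the continuation factor of \cite{LongSupport} to a pair of events. It uses the classical fact that DARA survives independent background risk \cite{KRW}.

\begin{proposition}[Matchings]\label{prop:matching}
Let $\K$ be a matching. Cash and all active singles have $b_t>0$. Active doubles have $b_t\ge0$ if $U$ is DARA, and $b_t>0$ if $\log U'$ is strictly convex.
\end{proposition}

\begin{proof}
The cash coefficient is a value of $W^\circ$, hence positive. Fix a maximal $T\in\K$ and write $W^\circ=f(X_T)+R$, where $R$ depends only on the other events and $\min R=0$. Then $f>0$, and
\[
  \Psi(y):=\E[U'(y+R)]
\]
is a decreasing homeomorphism of $(0,\infty)$. With $H(s):=\Psi^{-1}(e^{-s})$, equation \eqref{eq:foc} gives
\[
  f(X_T)=H\Bigl(s+\sum_{\ell\in T}a_\ell(X_\ell)\Bigr)
\]
for some $s$. An active single in $T$ therefore has coefficient $\Delta_aH(s)>0$, and an active double has coefficient $\Delta_a\Delta_{a'}H(s)$, where $a,a'>0$ are the values of $a_\ell$ at the legs. If $U$ is DARA, then by Cauchy--Schwarz
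\[
  \Psi\Bigl(\frac{y+y'}2\Bigr)
  \le\E\sqrt{U'(y+R)\,U'(y'+R)}
  \le\sqrt{\Psi(y)\Psi(y')}.
\]
So $\log\Psi$ is convex, and $H$ is convex. If $\log U'$ is strictly convex, the first inequality is strict for $y\ne y'$, and $H$ is strictly convex.
\end{proof}

\section{The forbidden menus}
We first find what the menus $\Full_n$ and $\Pth_3$ require of the utility.

\begin{proposition}[Full menus]\label{prop:full}
The pair $(\Full_n,U)$ decouples if and only if
\[
  \Delta_{a_1}\cdots\Delta_{a_k}h_U(s)\ge0
  \qquad(1\le k\le n,\ a_1,\dots,a_k>0,\ s\in\R).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:foc}, the shadow optima are the functions $h_U(s+\sum_\ell a_\ell(X_\ell))$, and every $s\in\R$ occurs for some bankroll. By inclusion--exclusion, the active ticket with legs $(i_\ell)_{\ell\in T}$ has coefficient $\bigl(\prod_{\ell\in T}\Delta_{a_\ell(i_\ell)}\bigr)h_U(s)$. Binary events realize all positive steps. Now apply Proposition \ref{prop:coef}.
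\end{proof}

\begin{proposition}[The three-event path]\label{prop:p3}
If $(\Pth_3,U)$ decouples, then $U'(y)/U'(2y)$ is nondecreasing in $y$.
\end{proposition}

\begin{proof}
Fix $a>0$ and $\eta\in(0,1)$. Let the end events $X_1,X_3$ be binary, with $p_1=p_3=1-\eta$ and $a_1(1)=a_3(1)=a$. For $s\in\R$, let $f_s$ maximize
\[
  \E[U(f)]-\frac{e^{-s}}{z_1(0)}\,\E_q[f]
\]
over nonnegative affine functions of $(X_1,X_3)$. By (U2) the maximizer exists and is positive. It is unique, hence symmetric, so $f_s=c+g(X_1+X_3)$, where $c=c(s)$ and $g=g(s)$ satisfy
\begin{align}
  (1-\eta)U'(c+g)+\eta U'(c)&=e^{-s},\label{eq:p3a}\\
  (1-\eta)U'(c+2g)+\eta U'(c+g)&=e^{-s-a}.\label{eq:p3b}
\end{align}
Comparing the two equations shows that $g>0$.

Given $s_0<s_1$, let the middle event be binary with $a_2(1)=s_1-s_0$. Then
\[
  W=(1-X_2)f_{s_0}+X_2f_{s_1}
\]
lies in $L_{\Pth_3}$ and satisfies \eqref{eq:foc}. Its coefficient on the single $X_2$ is $c(s_1)-c(s_0)$. Decoupling therefore makes $c(s)$ nondecreasing, for each $a$ and $\eta$.

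Now let $\eta\downarrow0$ with $s$ and $a$ fixed. Equation \eqref{eq:p3a} gives $U'(c+g)\le e^{-s}$, that is, $c+g\ge h(s)$. Equation \eqref{eq:p3b} then gives $c+2g\to h(s+a)$. So $c$ is bounded, and the identity $c=2(c+g)-(c+2g)$ yields $\liminf c\ge2h(s)-h(s+a)$. Along any sequence on which $c$ has a positive limit, $\eta U'(c)\to0$. On that sequence $c+g\to h(s)$, so the limit is $2h(s)-h(s+a)$. It follows that
\[
  c(s)\longrightarrow\bigl(2h(s)-h(s+a)\bigr)_+ .
\]
This limit is nondecreasing in $s$. With $y=h(s)$, it is positive exactly when $U'(y)/U'(2y)>e^a$. Thus, for every $a>0$, once the ratio exceeds $e^a$ it does so for all larger $y$. The ratio always exceeds $1$, so it is nondecreasing.
\end{proof}

CRRA utilities meet both requirements. However, one further single bet is enough to violate them.

\begin{proposition}[Adding an isolated event]\label{prop:isolated}
For every $U$, some utility $V$ of the form \eqref{eq:V} does not decouple on $\Full_3$. If $U$ is regular, some such $V$ does not decouple on $\Pth_3$. Consequently $(\Full_3^+,U)$ never decouples, and $(\Pth_3^+,U)$ does not decouple for any regular $U$.
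\end{proposition}

\begin{proof}
As $\varepsilon\downarrow0$, we have $V_{\varepsilon,d}'(y)\to U'(y+d)$ for each $y>0$. All these functions are strictly decreasing, so inversion gives $h_{V_{\varepsilon,d}}\to(h-d)_+$ pointwise, where $h=h_U$.

Suppose that every $V_{\varepsilon,d}$ decouples on $\Full_3$. By Proposition \ref{prop:full}, each function $(h-d)_+$ has nonnegative third differences. Taking $d=h(s)$ and the four points $s-a,\,s,\,s+a,\,s+2a$ gives
\[
  \Delta_ah(s+a)\ge2\Delta_ah(s)\qquad(s\in\R,\ a>0).
\]
With $a=1/n$, iteration gives $\Delta_ah(s+1)\ge2^n\Delta_ah(s)$. Summing over $s=0,a,\dots,1-a$, we obtain $h(2)-h(1)\ge2^n\bigl(h(1)-h(0)\bigr)$ for all $n$. This is impossible.

Next let $U$ be regular, and suppose that every $V=V_{\varepsilon,1}$ decouples on $\Pth_3$. Choose $\kappa>1$ below the upper limit in (U3). Since $V'(y)\sim\varepsilon U'(y)$ as $y\downarrow0$, there are arbitrarily small $y$ with $V'(y)/V'(2y)\ge\kappa$. By Proposition \ref{prop:p3}, this inequality holds for all $y$. Letting $\varepsilon\downarrow0$ gives $U'(y+1)/U'(2y+1)\ge\kappa$, and letting $y\downarrow0$ gives $1\ge\kappa$, a contradiction.

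The final assertion follows from Proposition \ref{prop:inherit}(b).
\end{proof}

The remaining obstructions are easiest to see when some outcomes are certain. In the next two propositions, $\E$ sums over states of positive probability, while $W\ge0$ is required in all states.

\begin{proposition}[Passage to sure outcomes]\label{prop:sure}
Suppose that $(\K,U)$ decouples. Take binary events with $0<q_\ell<p_\ell\le1$, and fix $w>0$. There is a polynomial
\[
  W^+=\sum_{T\in\K}b_T\prod_{\ell\in T}X_\ell,
  \qquad b_T\ge0,\qquad \E_q[W^+]=w,
\]
such that $\E[U(W^+)]\ge\E[U(W)]$ whenever $W\in L_\K$, $W\ge0$, and $\E_q[W]\le w$.
\end{proposition}

\begin{proof}
Choose $p^{(n)}\to p$ with $q_\ell<p^{(n)}_\ell<1$, and let $W_n$ be the corresponding shadow optima. Their coefficients are nonnegative, and the budget bounds them. Pass to a subsequence with $W_n\to W^+$. For $W$ as in the statement and $0<\varepsilon<1$,
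\[
  \E_{p^{(n)}}[U(W_n)]\ge\E_{p^{(n)}}\bigl[U\bigl((1-\varepsilon)W+\varepsilon w\bigr)\bigr].
\]
The values $U(W_n)$ are uniformly bounded above, so the upper limit of the left side is at most $\E[U(W^+)]$. Let $n\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\begin{proposition}[Hollow menus and the four-event path]\label{prop:hollow}
No utility decouples on $\Hol_n$ with $n\ge3$, and no utility decouples on $\Pth_4$.
\end{proposition}

\begin{proof}
In each case we assume decoupling and improve on the polynomial $W^+$ of Proposition \ref{prop:sure}.

For $\Hol_n$, take all $p_\ell=1$ and $q_\ell=2/3$. Only wealth in the state $(1,\dots,1)$ matters. Every available monomial has shadow cost at least $(2/3)^{n-1}$, so $W^+(1,\dots,1)\le(3/2)^{n-1}w$. The nonnegative function
\[
  G:=\bigl(X_1X_2X_3+(1-X_1)(1-X_2)(1-X_3)\bigr)\prod_{\ell=4}^nX_\ell
\]
lies in $L_{\Hol_n}$, because its terms of degree $n$ cancel. Moreover, $G(1,\dots,1)=1$ and
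\[
  \E_q[G]=\tfrac13\,(2/3)^{n-3}<(2/3)^{n-1}.
\]
So $wG/\E_q[G]$ is strictly better than $W^+$.

For $\Pth_4$, note that a positive, strictly increasing function on $\R$ cannot be concave. Hence there are $s\in\R$ and $a>0$ with $\Delta_a^2h(s)>0$. Take
\[
  p_1=p_4=1,\qquad q_1=q_4=\kappa<1,\qquad q_2=q_3=\tfrac23,\qquad a_2(1)=a_3(1)=a.
\]
Put $F:=h(s+aX_2+aX_3)$ and $w:=\E_q[F]$. By \eqref{eq:foc}, $F$ is the unique best nonnegative function of $(X_2,X_3)$ with shadow cost at most $w$.

Let $F_\kappa:=W^+(1,X_2,X_3,1)\ge0$. No available monomial contains both $X_1$ and $X_4$, so $\E_q[F_\kappa]\le w/\kappa$. Also $\E[U(F_\kappa)]\ge\E[U(F)]$, since $F\in L_{\Pth_4}$. Compactness and uniqueness give $F_\kappa\to F$ as $\kappa\uparrow1$. For $\kappa$ close to $1$, it follows that
\[
  b_{\{2,3\}}>0,\qquad b_\varnothing+b_{\{1\}}+b_{\{4\}}>0 .
\]
Choose a monomial $u\in\{1,X_1,X_4\}$ with positive coefficient. In $W^+$, replace a small positive multiple of $X_2X_3+u$ by the same multiple of
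\[
  (1-X_2)(1-X_3)+X_1X_2+X_3X_4 .
\]
The result is nonnegative and lies in $L_{\Pth_4}$. It agrees with $W^+$ when $X_1=X_4=1$, hence almost surely. The shadow cost saved per unit replaced is at least
\[
  \Bigl(\frac49+\kappa\Bigr)-\Bigl(\frac19+\frac{4\kappa}3\Bigr)=\frac{1-\kappa}3>0 .
\]
Holding the saving as cash strictly improves on $W^+$.
\end{proof}

\section{The classification}

\begin{theorem}[Menus with eventwise support selection]\label{thm:main}
For a menu $\K$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(\K,U)$ decouples for at least one regular utility $U$.
\item No restriction of $\K$ is, up to relabeling, $\Full_3^+$, $\Pth_3^+$, $\Pth_4$, or $\Hol_n$ with $n\ge3$.
\item $\K$ is a join of matchings.
\item $(\K,U)$ decouples for every CRRA utility $U$.
\end{enumerate}
On such a menu, each CRRA bettor has a unique optimal portfolio, and it purchases exactly the active tickets.
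\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Combine Propositions \ref{prop:inherit}(a), \ref{prop:isolated}, and \ref{prop:hollow}.

(ii)$\Rightarrow$(iii). Let $\Gamma$ be the graph on $[m]$ whose edges are the two-element members of $\K$. Every member of $\K$ is a clique. A minimal clique outside $\K$ would give a restriction $\Hol_n$ with $n\ge3$, so $\K$ consists of exactly the cliques of $\Gamma$.

Let $S_1,\dots,S_d$ be the vertex sets of the components of the complement of $\Gamma$. Vertices in different $S_j$ are adjacent in $\Gamma$, so $\K$ is the join of its restrictions to the $S_j$. By a theorem of Seinsche \cite{Seinsche}, a graph with at least two vertices and no induced four-vertex path is disconnected or has disconnected complement. Since $\Pth_4$ is excluded, each induced graph $\Gamma[S_j]$ is a single vertex or is disconnected. Suppose that a vertex had two neighbors in $\Gamma[S_j]$. Those three vertices, together with a vertex from another component of $\Gamma[S_j]$, would give a restriction $\Pth_3^+$ or $\Full_3^+$. So the restriction to each $S_j$ is a matching.

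(iii)$\Rightarrow$(iv). We use the product construction of \cite{GJK,LongParlay}, with matchings in place of single events. Let $U'(y)=Cy^{-\gamma}$, and let $W_j$ be the shadow optimum with unit bankroll for the $j$th matching, on the events $S_j$. Put
\[
  W:=w\prod_{j=1}^dW_j .
\]
Then $W\in L_\K$ and $\E_q[W]=w$. For $T\in\K$, independence gives
\[
  \E[U'(W)\mid X_T]
  =Cw^{-\gamma}\prod_{j=1}^d\E\bigl[W_j^{-\gamma}\mid X_{T\cap S_j}\bigr]
  =\lambda\prod_{\ell\in T}z_\ell(X_\ell),
\]
with $\lambda$ independent of $T$. Hence $W=W^\circ$. Since $\log U'$ is strictly convex, Proposition \ref{prop:matching} shows that every active coefficient of each $W_j$ is positive. The same is then true of $W$. Proposition \ref{prop:coef}(a) gives (iv) and the final assertion.

(iv)$\Rightarrow$(i). Log utility is regular.
\end{proof}

\begin{corollary}[Leg caps]\label{cor:cap}
If $1<k<m$, no utility decouples on the menu of all tickets with at most $k$ legs.
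\end{corollary}

\begin{proof}
The restriction to $k+1$ events is $\Hol_{k+1}$. Apply Propositions \ref{prop:inherit}(a) and \ref{prop:hollow}.
\end{proof}

\begin{corollary}[Invariance over larger utility classes]\label{cor:classes}
A menu decouples for every Inada utility if and only if it offers only singles. It decouples for every DARA Inada utility if and only if it is a matching.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:matching}. If $\K$ contains a pair and $(\K,U)$ decouples, Propositions \ref{prop:inherit}(a) and \ref{prop:full} make $h_U$ convex, so $U$ is DARA. This excludes, for example, $U'(y)=e^{-y^2}/y$.

If $\K$ is not a matching, some event lies in two different pairs. Some restriction is therefore $\Hol_3$, $\Full_3$, or $\Pth_3$. The first fails for log utility. By Proposition \ref{prop:isolated}, each of the other two fails for a utility $\varepsilon\log y+(1-\varepsilon)\log(y+d)$. Such a utility is DARA, since a sum of log-convex functions is log-convex.
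\end{proof}

One can also fix the menus and ask for the utilities. The class in \eqref{eq:mixture} is familiar from the work of Musiela and Zariphopoulou \cite{MZ} on forward performance criteria.

\begin{corollary}[Characterization of CRRA]\label{cor:crra}
An Inada utility decouples on every full menu if and only if
\begin{equation}\label{eq:mixture}
  (U')^{-1}(v)=\int_{(0,\infty)}v^{-\tau}\,\mu(d\tau)\qquad(v>0)
\end{equation}
for some positive measure $\mu$. It decouples on every join of matchings if and only if it is CRRA.
\end{corollary}

\begin{proof}
Equation \eqref{eq:mixture} says that $h(s)=\int e^{\tau s}\mu(d\tau)$, which makes all the differences in Proposition \ref{prop:full} nonnegative. For the converse we use Bernstein's theorem \cite[Chapter IV]{Widder}: a continuous function $\varphi$ on $[0,\infty)$ with $(-1)^k\Delta_a^k\varphi\ge0$ for all $k\ge0$ and $a>0$ is the Laplace transform of a unique finite positive measure on $[0,\infty)$. Applied to $\varphi(u)=h(s_0-u)$, it gives $h(s)=\int e^{\tau s}\mu(d\tau)$ for $s\le s_0$. By uniqueness, $\mu$ does not depend on $s_0$. It has no atom at zero because $h(-\infty)=0$.

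Full menus and $\Pth_3$ are joins of matchings. Suppose that $U$ decouples on all of them, so that \eqref{eq:mixture} holds. If $\mu$ is not concentrated at one point, $\log h$ is strictly convex by Cauchy--Schwarz, and its inverse $\psi$ is strictly concave. Then
\[
  \log\frac{U'(y)}{U'(2y)}=\psi(\log y+\log2)-\psi(\log y)
\]
is strictly decreasing, contrary to Proposition \ref{prop:p3}. So $\mu$ is concentrated at one point and $U$ is CRRA. The converse is part of Theorem \ref{thm:main}.
\end{proof}

\begin{remark}[No other eventwise rule is possible]
If every event other than $\ell$ has $q=p$, the shadow optimum on any menu is the one-event optimum, and the legs used in event $\ell$ are $A_\ell$. When $(\K,U)$ does not decouple, the legs used in one event can therefore be changed by altering only the other events.
\end{remark}

\begin{remark}[Closure under subsets is forced]\label{rem:closure}
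Let $\K$ contain the empty set and all singletons, without being closed under subsets. Then no utility decouples on $\K$. To see this, choose a minimal $S\notin\K$ that lies inside some $T\in\K$.

If $|S|\ge3$, the members of $\K$ inside $S$ form a hollow menu. Take a book on $S$ with an optimal portfolio that uses an inactive leg. Price the other events so high that every ticket involving them has negative reduced cost at that portfolio. The portfolio remains optimal.

If $S=\{1,2\}$, make these two events binary and give all others $q=p$. Choose the parameters and bankroll so that the shadow optimum for the full menu on $S$ is $F=h(s+aX_1+aX_2)$ with $\Delta_a^2h(s)>0$. The only active tickets are cash and two singles, and their best combination is strictly worse than $F$. But $F$ is a nonnegative combination of tickets on $T$, whose cost at the prices \eqref{eq:reprice} tends to $w$ as $\delta\downarrow0$. For small $\delta$, an inactive leg is therefore purchased.
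\end{remark}

\begin{remark}[Role of the boundary conditions]
Condition \textup{(U3)} is used only to exclude $\Pth_3^+$, and we do not know whether it can be dropped there. Exponential utility, $U'(y)=e^{-y}$, violates \textup{(U2)} and behaves differently. The singles portfolio $c+\sum_\ell a_\ell(X_\ell)$ then satisfies \eqref{eq:foc} on every menu, so it is optimal whenever the bankroll leaves $c>0$.
\end{remark}

\section{The price threshold under a leg cap}
The counterexamples supplied by Proposition \ref{prop:coef} have small overround. Under a leg cap, we can say exactly how much overround prevents failure in a large symmetric book. For singles, Medo, Pis'mak, and Zhang \cite{MPZ} approximate the optimum by treating the state in which every bet loses separately from the typical states. A similar splitting emerges in the proof below.

Take $m$ identical binary events. Outcome $1$ has probability $p<1$ and price $\pi<p$. Outcome $0$ has probability $\bar p=1-p$ and price $\bar\pi>1-\pi$, so $\bar\pi>\bar p$. A ticket has \emph{type} $(i,j)$ if it has $i$ legs on outcome $1$ and $j$ legs on outcome $0$.

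\begin{theorem}[Large books with at most $k$ legs]\label{thm:large}
Let $U=\log$, fix a leg cap $k\ge1$, and put
\[
  \alpha:=(\pi/p)^k,\qquad \sigma:=1-\alpha\,(1-\bar p^{\,k}).
\]
For all sufficiently large $m$, the set of ticket types purchased by any optimal portfolio is
\[
  \{(k,0),(0,0)\}\quad\text{if }\bar\pi^k>\sigma,
  \qquad\qquad
  \{(k,0),(0,k)\}\quad\text{if }\bar\pi^k<\sigma .
\]
In the second case, cash is replaced entirely by parlays of $k$ unfavorable legs.
\end{theorem}

\begin{proof}
Normalize $w=1$. The optimal wealth $W_m$ is unique, so it is a function of $N=\sum_\ell X_\ell$. For a ticket $t$ of type $(i,j)$, put
\[
  \rho_m(i,j):=\frac{\E[\one_t/W_m]}{\pi^i\bar\pi^j}.
\]
The budget multiplier for log utility is $1$. The Kuhn--Tucker conditions thus give $\rho_m(i,j)\le1$, with equality for purchased types.

Define a measure on $[0,1]$ by $\nu_m(B):=\E[\one\{N/m\in B\}/W_m]$. Its mass is $\rho_m(0,0)\le1$, so every subsequence has a further subsequence converging weakly to some $\nu$. Since $\E[\one_t\mid N]=(N/m)^i(1-N/m)^j+O(1/m)$ uniformly in $N$, along that subsequence
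\[
  \rho_m(i,j)\longrightarrow\rho(i,j):=\frac1{\pi^i\bar\pi^j}\int x^i(1-x)^j\,\nu(dx)\le1 .
\]

No ticket has expected payoff above $1/\alpha$ per unit of price, so $\E[W_m]\le1/\alpha$. For $B=[p-\delta,p+\delta]$, Cauchy--Schwarz and the law of large numbers give
\[
  \nu_m(B)\ge\frac{\Prob(N/m\in B)^2}{\E[W_m]}\ge\alpha-o(1).
\]
As $B$ is closed and $\delta>0$ is arbitrary, $\nu(\{p\})\ge\alpha$. On the other hand, $\rho(k,0)\le1$ says that $\int x^k\,\nu(dx)\le\alpha p^k$. Hence $\nu$ consists of mass $\alpha$ at $p$ and some mass $\beta\ge0$ at $0$.

For $i\ge1$ this gives $\rho(i,j)=\alpha(p/\pi)^i(\bar p/\bar\pi)^j$, which is less than $1$ unless $(i,j)=(k,0)$. For $i=0$,
\[
  \rho(0,j)=\beta\,\bar\pi^{-j}+\alpha\,(\bar p/\bar\pi)^j .
\]
This is strictly convex in $j$ and at most $1$ at $j=0$ and $j=k$, so it is less than $1$ for $0<j<k$. If $\bar\pi^k>\sigma$, then $\alpha+\beta=\rho(0,0)\le1$ gives $\rho(0,k)\le\sigma/\bar\pi^k<1$. If $\bar\pi^k<\sigma$, then $\rho(0,k)\le1$ gives $\beta<1-\alpha$, so $\rho(0,0)<1$.

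These strict inequalities hold for every subsequential limit. For large $m$, therefore, only the two listed types can be purchased. The second listed type is needed to make wealth positive when $N=0$. Type $(k,0)$ is needed as well: tickets of type $(0,k)$ pay nothing when $N=m$, and an all-cash portfolio has $\rho_m(k,0)=1/\alpha>1$.
\end{proof}

\begin{remark}[Ordinary prices]
For $k=1$ we have $\sigma=1-\pi<\bar\pi$, in agreement with \cite{LongSupport}. As $k\to\infty$ we have $\sigma\to1$, so for any $\bar\pi<1$ the second case holds for all large caps. It can already hold for doubles. At odds of $-110$ on both sides, $\pi=\bar\pi=11/21$. With $p=11/20$ and $k=2$,
\[
  \bar\pi^2=\frac{121}{441}<\frac{122}{441}=\sigma .
\]
\end{remark}

\begin{remark}[An exact three-event example]
Let $U=\log$, $w=1$, $m=3$, $k=2$, $p=0.95$, $\pi=0.75$, and $\bar\pi=0.30$. Spend $\Prob(N\ge2)=0.99275$ equally on the three doubles of type $(2,0)$, and $\Prob(N\le1)=0.00725$ equally on the three of type $(0,2)$. Write $e_{ij}=\E[\one_t/W]$ for a ticket of type $(i,j)$. Then $e_{20}=\pi^2$, $e_{02}=\bar\pi^2$, and
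\[
  e_{11}=\frac{3\pi^2\bar p}{1+2\bar p}+\frac{3\bar\pi^2p}{1+2p}<0.166<\pi\bar\pi .
\]
Consequently,
\[
  e_{10}=e_{20}+e_{11}<0.729<\pi,\qquad
  e_{01}=e_{02}+e_{11}<0.256<\bar\pi,\qquad
  e_{00}=e_{10}+e_{01}<1 .
\]
The Kuhn--Tucker conditions hold, strictly for every ticket not purchased, and the six purchased payoffs are linearly independent. This is therefore the unique optimal portfolio. It holds no cash and no singles, and it buys three doubles whose expected payoff is $1/36$ of their price.
\end{remark}

\end{document}
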